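# Local Load Balancing with Concave Service Rates: A Tight Factor of Two Against Optimal Static Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference platforms route jobs from many frontends to backends whose throughput depends on the number of jobs they hold. Routing by marginal service rate needs no knowledge of demand and is optimal in a fluid limit. We ask what a local rule can guarantee when no limit is taken. Our model is a Markovian bipartite network with Poisson arrivals, nondecreasing concave service rates, and no feedback delay. In this model, marginal-rate routing can be arbitrarily worse than the best static routing computed by a planner who knows all demands.

We give a parameter-free modification whose mean latency is at most **twice** that of the best static routing, for every graph, every collection of such service rate functions, and every load strictly within capacity. No memoryless symmetric local rule has a smaller worst-case factor, even with identical backends and two choices per job. Against the best centralized *dynamic* policy, no such rule has a bounded factor in general. Our rule is nevertheless asymptotically optimal against that policy when backends and demand are scaled up together, with no smoothness or strict concavity assumption.

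## 1. Introduction

A service provider with many data centers can balance load in two ways. A central planner can measure demand and compute routing weights. Alternatively, each router can inspect the backends it may use and decide on the spot. The second design needs no forecasts, and it now serves generative AI traffic at large scale (Balseiro et al. 2026). How much latency can be lost by dispensing with the planner?

We study this question in the setting of Zhang et al. (2024). Frontends are joined to backends by an arbitrary bipartite graph. A backend holding $n$ jobs completes them at a rate $\mu_b(n)$ that is nondecreasing and concave. Their Greatest Marginal Service Rate policy (GMSR) sends each job where it raises the service rate most. They prove that its fluid model converges to the planner's optimum, and they leave finite systems open.

The fluid guarantee does not extend uniformly to finite systems. A fast backend that is momentarily saturated has marginal rate zero, so GMSR prefers any unsaturated alternative, however slow. Join-the-Shortest-Queue (JSQ) and shortest-expected-latency routing can also lose an unbounded factor (Proposition 1). It is therefore unclear whether any single rule can handle all graphs, hardware mixes, and loads.

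### 1.1 Contributions

We introduce the *Tempered Marginal Service Rate* policy (TMSR). Each backend posts a price determined by its own workload and service rate function, and each job goes to the cheapest connected backend. The price is the GMSR price with a limit on how quickly it may rise with the workload.

**Main results.** All results concern the Markov model of Section 3, with nondecreasing concave rates and undelayed workload information.

- *A universal factor of two.* The mean latency of TMSR is at most twice that of the optimal static routing (Theorem 1). A finite-horizon version holds for time-varying demand. For identical backends, the bound applies to JSQ on every graph.
- *Tightness.* For each $\delta>0$, there is one instance on which every memoryless symmetric local rule loses a factor of at least $2-\delta$ (Theorem 3).
- *Guarantees against dynamic control.* TMSR is asymptotically optimal in steady state under fluid scaling. For rates $a_bn/(n+\alpha_b)$ with all $\alpha_b\ge\alpha\ge4$, it equals GMSR and is within a factor $\alpha/(\alpha-2)$ of every online policy, on all graphs and at all stable loads (Theorem 2).
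- *A separation.* Without such restrictions, no memoryless symmetric local rule is within a constant factor of the dynamic optimum (Theorem 4).

**Main challenges and our techniques.** A drift argument reduces the upper bound to one inequality per backend. That inequality compares the posted price with the backend's mean occupancy under Poisson input, at every possible load. The occupancy depends on the entire service rate function, and the constant two leaves no room for error in heavy traffic. We prove the inequality by examining a worst violation and showing that it would make the stationary distribution more skewed than a birth–death chain with nondecreasing death rates allows.

The lower bound must cover randomized and non-monotone rules. We build nested pools of backends in which any stable local rule has to keep different pools at nearly disjoint workload levels. We then show that each pool must occupy many levels.

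### 1.2 Organization of the Paper

Section 2 discusses earlier work. Sections 3 and 4 define the model and the policy. Section 5 gives the upper bounds, Section 6 the lower bounds, and Section 7 some open questions. The appendices contain the proofs.

## 2. Literature Review

**Workload-dependent service rates.** The closest work is Zhang et al. (2024), from which we take the network model, the fluid benchmark, and marginal-rate routing. Balseiro et al. (2025, 2026) add network delays and establish local and then global guarantees in fluid models. We omit delays and analyze the stochastic system at its actual size.

**Load balancing.** Stability of JSQ under compatibility constraints is well understood (Foss and Chernova 1998, Cruise et al. 2020). Optimality is known in heavy traffic with complete resource pooling (Stolyar 2005) and in large well-connected networks (Weng et al. 2020). Goldsztajn and Ferragut (2025) give occupancy lower bounds for JSQ in networks with limited connectivity.

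Optimal static routing is a classical benchmark (Tantawi and Towsley 1985). One step of policy iteration turns it into an index rule that performs at least as well (Krishnan 1990), but that index requires the optimal loads and hence the demand. We know of no earlier demand-oblivious local rule with a constant-factor guarantee over all graphs and loads, even for heterogeneous single-server backends.

**Techniques.** Comparing the drift of a greedy rule with that of a randomized policy is standard (Tassiulas and Ephremides 1992, Neely 2010). Our reduction to one inequality per backend parallels smoothness arguments and local toll design in congestion games (Roughgarden 2015, Paccagnan et al. 2021). Lemma 3 is a discrete counterpart of the sharp third-moment bound for log-concave densities (Bubeck and Eldan 2015). Nested instances are familiar from online assignment (Azar et al. 1995), and Gamarnik et al. (2020) use symmetry to prove lower bounds for a single dispatcher.

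## 3. Problem Formulation

Let $(\mathcal F,\mathcal B,\mathcal E)$ be a finite bipartite graph, and let $\mathcal B(f)\neq\emptyset$ be the backends connected to frontend $f$. Jobs reach the frontends in independent Poisson streams of rates $\lambda_f>0$ and are dispatched immediately. Backend $b$ holds $N_b(t)$ jobs and completes one at rate $\mu_b(N_b(t))$. The system starts empty. This is a continuous-time version of the model of Zhang et al. (2024).

**Assumption 1.** Each $\mu_b:[0,\infty)\to[0,\infty)$ is continuous, nondecreasing, and concave, with $\mu_b(0)=0<\mu_b(1)$.

The functions may be unbounded, have kinks, or become constant. In particular, single-server, multi-server, and infinite-server backends are all allowed.

Write $|N|=\sum_bN_b$. The cost of a policy $\pi$ is
$$J(\pi)=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T|N(t)|\,dt .$$
By Little's law, ratios of costs are ratios of mean latencies. Let $J^*$ be the infimum of $J$ over all online policies, including centralized ones that know $\lambda$.

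A routing matrix $x$ assigns each frontend a probability distribution on $\mathcal B(f)$. It induces loads $w_b=\sum_f\lambda_fx_{f,b}$. Let $\mathcal W(\lambda)$ be the set of these load vectors. If jobs are routed independently according to $x$, backend $b$ has Poisson input of rate $w_b$. At load $w<\mu_b(\infty)$, its stationary distribution is
$$\mathbb P(N_b=k)\ \propto\ \frac{w^k}{\mu_b(1)\cdots\mu_b(k)},\qquad k\ge0. \tag{1}$$
Let $L_b(w)$ and $\sigma_b(w)$ be the mean and standard deviation of (1). Set both to $\infty$ when $w\ge\mu_b(\infty)$. The *optimal static cost* and the *fluid optimum* are
$$\mathsf{STAT}(\lambda)=\inf_{w\in\mathcal W(\lambda)}\sum_bL_b(w_b),\qquad \mathsf{OPT}(\lambda)=\inf_{w\in\mathcal W(\lambda)}\sum_b\mu_b^{-1}(w_b),$$
where $\mu_b^{-1}(w)=\inf\{y\ge0:\mu_b(y)\ge w\}$.

**Assumption 2.** Some $w\in\mathcal W(\lambda)$ has $w_b<\mu_b(\infty)$ for all $b$.

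**Lemma 1.** $\mathsf{OPT}\le J^*\le\mathsf{STAT}$.

The first inequality is the analogue of Lemma 1 of Zhang et al. (2024). Our lower bounds concern the following class of memoryless symmetric policies.

**Definition 1 (Local Rule).** A *local rule* maps the list of pairs $(\mu_b,N_b)$, $b\in\mathcal B(f)$, to a probability distribution on its entries. All frontends use the same map, and permuting the list permutes the probabilities accordingly.

With uniform tie-breaking, the class contains three familiar policies:

- JSQ minimizes $N_b$.
- Generalized JSQ minimizes the latency estimate $(N_b+1)/\mu_b(N_b+1)$.
- GMSR, in its discrete form, maximizes $\mu_b(N_b+1)-\mu_b(N_b)$.

**Proposition 1.** For each of these three rules, $J/\mathsf{STAT}$ is unbounded over instances with one frontend and two backends satisfying Assumptions 1 and 2.

## 4. Tempered Marginal Service Rate Policy

Fix a backend and drop its subscript. For $n\ge1$, put
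$$s_n=\mu(n)-\mu(n-1),\qquad M_n=\mu(n)/s_n,$$
with $M_n=\infty$ if $s_n=0$. GMSR charges the $n$-th job the price $1/s_n=M_n/\mu(n)$. We replace $M_n$ by a sequence with limited increments. Set $v_0=0$, $v_1=1$, and
$$v_n=\min\Big\{M_n,\ \ v_{n-1}+\frac{n+1}2,\ \ v_{n-1}+3\sqrt{v_{n-1}}\Big\},\qquad n\ge2. \tag{2}$$
The price of the $n$-th job is $p_n=v_n/\mu(n)$. When the backend matters, we write $v_b(n)$ and $p_b(n)$.

**Definition 2 (TMSR).** A job arriving at $f$ is sent to a backend $b\in\mathcal B(f)$ minimizing $p_b(N_b+1)$. Ties are broken arbitrarily.

The price $p_n$ uses only $\mu(1),\dots,\mu(n)$. The second term in (2) will give the factor two. The third will give asymptotic optimality, including for functions with kinks.

**Lemma 2.**

(a) We have $v_n\ge v_{n-1}+1$, and $p_n$ is nondecreasing. Thus JSQ is an implementation of TMSR when the backends are identical.

(b) If $\mu_b(n)=a_b\min\{n,1\}$ for all $b$, TMSR minimizes $(N_b+1)(N_b+4)/a_b$.

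(c) If $\mu_b(n)=a_bn/(n+\alpha_b)$ with $\alpha_b\ge4$ for all $b$, TMSR is GMSR.

By part (b), TMSR compares long single-server queues after dividing their lengths by the square roots of their speeds.

## 5. Performance Analysis

Our first theorem compares TMSR with the planner.

**Theorem 1 (Factor Two).** Under Assumptions 1 and 2,
$$J(\mathrm{TMSR})\le2\,\mathsf{STAT}(\lambda), \tag{3}$$
and
$$J(\mathrm{TMSR})\le\inf_{w\in\mathcal W(\lambda)}\sum_b\big(L_b(w_b)+6\sigma_b(w_b)\big). \tag{4}$$
If Assumption 1 holds and arrivals instead have bounded predictable intensities $\lambda(t)\ge0$, then for every $T$,
$$\mathbb E\int_0^T|N(t)|\,dt\le2\,\mathbb E\int_0^T\mathsf{STAT}(\lambda(t))\,dt. \tag{5}$$

In (5), demand may change arbitrarily quickly and may react to the system's past. Bound (4) improves on (3) when fluctuations are small relative to mean workloads.

The second theorem compares TMSR with every online policy.

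**Theorem 2 (Dynamic Benchmark).** Suppose Assumptions 1 and 2 hold.

(a) *Large backends.* Replace $\lambda$ by $c\lambda$ and $\mu_b(n)$ by $c\mu_b(n/c)$, with $c\ge1$. Then $J(\mathrm{TMSR})/J^*\to1$ as $c\to\infty$. If some fluid-optimal $w^*$ has $w_b^*<\mu_b(\infty)$ for all $b$, then $J(\mathrm{TMSR})-J^*\le\sqrt c\sum_bC_b$, where $C_b$ depends only on $\mu_b$ and $w_b^*$.

(b) *Rational rates.* If $\mu_b(n)=a_bn/(n+\alpha_b)$ with $\alpha_b\ge\alpha\ge4$ for all $b$, then $J(\mathrm{TMSR})\le\frac{\alpha}{\alpha-2}J^*$.

(c) *Spare capacity.* For every $\gamma>0$, the cost of TMSR at demand $\lambda$ is at most $2(1+1/\gamma)$ times $J^*$ at demand $(1+\gamma)\lambda$.

### 5.1 Preliminaries

For one backend at load $0<w<\mu(\infty)$, let $L$, $V$, and $\kappa$ be the mean, variance, and third central moment of (1).

**Lemma 3 (Skewness).** $\kappa\le V\sqrt{1+4V}$.

Equality holds for the geometric distribution, so the single-server queue is the most skewed backend with a given variance.

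### 5.2 Analysis of a Single Backend

The fluid theory of GMSR rests on the fact that its price is a slope of the convex function $\mu^{-1}$. The tempered price need not have this property. It does, however, define a line below the *stochastic* cost $L$.

**Lemma 4 (Price Lines).** For all $n\ge1$ and $w\ge0$,
$$n+\big(w-\mu(n)\big)p_n\le L(w). \tag{6}$$

This is the main step of the upper bound. Lowering the price below $1/s_n$ raises the line at loads below $\mu(n)$. The lemma says that the occupancy caused by randomness always covers this rise. Combining it with the increment limits in (2) gives the following.

**Lemma 5.** For all $n\ge0$ and $w\ge0$,
$$n+2\,(wp_{n+1}-v_n)\le2L(w), \tag{7}$$
$$n+(wp_{n+1}-v_n)\le L(w)+6\sigma(w). \tag{8}$$

### 5.3 Putting Things Together

We use the Lyapunov function $\Phi(N)=\sum_b\sum_{n=1}^{N_b}p_b(n)$. In every state, TMSR minimizes its drift over all routing matrices. This is the only place where the graph enters the analysis.

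**Lemma 6 (Decomposition).** Let $C>0$, and let $\ell_b:[0,\infty)\to[0,\infty]$ be measurable functions satisfying
$$n+C\big(wp_b(n+1)-v_b(n)\big)\le\ell_b(w)\qquad\text{for all }b,\ n\ge0,\ w\ge0.$$
Then under TMSR, for bounded predictable intensities $\lambda(t)$,
$$\mathbb E\int_0^T|N(t)|\,dt\le\mathbb E\int_0^T\inf_{w\in\mathcal W(\lambda(t))}\sum_b\ell_b(w_b)\,dt .$$

Theorem 1 follows by applying Lemma 6 to (7) with $C=2$ and to (8) with $C=1$.

## 6. Limits of Local Rules

Both lower bounds use identical backends with $\mu(n)=\min\{n,1\}$. They hold even if the local rule is chosen with full knowledge of the instance.

**Theorem 3 (Two Is Optimal).** For every $\delta>0$, there is an instance satisfying Assumptions 1 and 2, with at most two backends per frontend, on which every local rule has $J\ge(2-\delta)\,\mathsf{STAT}$.

Together with Theorem 1, this gives
$$\inf_{\text{local rules }\pi}\ \sup_{\text{instances}}\ \frac{J(\pi)}{\mathsf{STAT}}=2 .$$

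Here is the intuition. Arrange pools in a nested order, and let each backend of pool $k$ have spare capacity $\epsilon_k$. The planner pays about $\sum_k1/\epsilon_k$, times the pool size. A local rule can tell pools apart only by their workloads, so it must place them in separate bands. The band of pool $k$ needs width about $1/(\epsilon_1+\dots+\epsilon_k)$, and it lifts the $k-1$ inner pools stacked above it. The resulting costs are the two sums in Knopp's (1928) inequality
$$\sum_k\frac{k}{\epsilon_1+\dots+\epsilon_k}\le2\sum_k\frac1{\epsilon_k},$$
whose constant is approached when $\epsilon_k$ is proportional to $k$.

*Remark.* In (5), the factor two is optimal among all policies, because demand may react to the state. Take one unit-rate server whose arrival rate is $(n+1)/(n+3)$ at workload $n<K$ and zero at workload $K$. Its stationary probabilities are proportional to $1/((n+1)(n+2))$. At workload $n<K$, we have $\mathsf{STAT}(\lambda(t))=(n+1)/2$. The ratio of the long-run averages of $N(t)$ and $\mathsf{STAT}(\lambda(t))$ tends to two as $K\to\infty$.

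The last theorem shows that $\mathsf{STAT}$ cannot be replaced by $J^*$ in (3), whatever the constant.

**Theorem 4 (Separation from Dynamic Control).** For every $C$, there is an instance satisfying Assumptions 1 and 2 on which every local rule has $J\ge C\,J^*$.

## 7. Conclusions

In Markovian networks with concave service rates, replacing optimal static routing by a memoryless symmetric local rule costs exactly a factor of two in the worst case. A limit on the growth of the marginal-rate price attains this factor and preserves optimality for large backends.

Two restrictions of the upper bound deserve further study. It uses memoryless service, and we do not know whether job counts suffice for a constant factor with general job sizes. It also uses current workloads, whereas deployed systems act on delayed reports. The lower bounds of Theorems 3 and 4 do not cover rules with memory, and it would be useful to know how much memory is needed to beat two.

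## Appendix A. Benchmarks and Policies

### A.1 Proof of Lemma 1

Static routing is an online policy, so $J^*\le\mathsf{STAT}$.

Fix a policy with finite cost $J$. There are times $T_i\to\infty$ at which $\mathbb E|N(T_i)|$ is bounded. Pass to a subsequence along which the expected time-averaged inflows converge to some $w\in\mathcal W(\lambda)$ and the expected time-averaged workloads converge to some $\bar N$. Arrivals minus departures at $b$ equal $N_b(T_i)$. Jensen's inequality therefore gives
$$w_b=\lim_i\frac1{T_i}\mathbb E\int_0^{T_i}\mu_b(N_b(t))\,dt\le\mu_b(\bar N_b).$$
Hence $\mathsf{OPT}\le\sum_b\bar N_b\le J$. ∎

### A.2 Proof of Proposition 1

Let $\mu_1(n)=\min\{n,1\}$ and $\mu_2(n)=n/m$, with integer $m\ge2$. In steady state, $\mathbb EN_2$ is $m$ times the inflow to backend 2.

Take $\lambda=1$. Sending load $1/\sqrt m$ to backend 2 shows that $\mathsf{STAT}\le2\sqrt m$. GMSR uses backend 1 exactly when it is empty, which happens half the time, so $J\ge m/2$. Generalized JSQ uses backend 1 whenever $N_1\le m-2$. Then $N_1$ stochastically dominates the uniform distribution on $\{0,\dots,m-1\}$, so $J\ge(m-1)/2$.

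For JSQ, fix $m$ and let $\lambda\to0$. The system is empty with probability $1-o(1)$, so $J\ge(1-o(1))\lambda m/2$. Meanwhile $\mathsf{STAT}\le\lambda/(1-\lambda)$. ∎

### A.3 Proof of Lemma 2

(a) For $n\ge2$, concavity gives $M_n=1+\mu(n-1)/s_n\ge1+M_{n-1}\ge1+v_{n-1}$. By induction $v_{n-1}\ge1$, so the other two terms in (2) are also at least $1+v_{n-1}$. Next, $p_{n-1}s_n\le p_{n-1}s_{n-1}\le1$. Hence $p_{n-1}\mu(n)=v_{n-1}+p_{n-1}s_n\le v_n$.

(b) Here $M_n=\infty$ for $n\ge2$, and induction gives $v_n=n(n+3)/4$. The third term of (2) never binds, since $v_{n-1}\ge n^2/4$ for $n\ge2$.

(c) Here $M_n=n(n+\alpha_b-1)/\alpha_b$, so $M_{n+1}-M_n=1+2n/\alpha_b$. This is at most $(n+2)/2$. It is also at most $3\sqrt{M_n}$, because $M_n\ge\max\{1,n^2/\alpha_b\}$. Thus $v_n=M_n$ for all $n\ge1$. ∎

## Appendix B. Analysis of a Single Backend

Let $N$ have distribution (1), and put $Z=N-L$. Detailed balance gives, for every $g$ of polynomial growth,
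$$\mathbb E[\mu(N)g(N)]=w\,\mathbb E[g(N+1)]. \tag{9}$$
Differentiating (1) gives $wL'=V$ and $wV'=\kappa$.

We also use that $L(w)\to\infty$ as $w\uparrow\mu(\infty)$. If $\mu$ is unbounded, this follows from $w=\mathbb E\mu(N)\le\mu(1)L$. If $\mu$ is bounded, every weight in (1) has a finite limit that is at least one, so the probability of each fixed state tends to zero.

### B.1 Proof of Lemma 3

Let $t>0$ solve $t(t+1)=V$, so that $\sqrt{1+4V}=2t+1$. Put $g=(Z+t)^2$. Both $\mu(N)$ and $Z$ are nondecreasing in $N$, so their covariance under the distribution reweighted by $g$ is nonnegative:
$$\mathbb E[g]\,\mathbb E[g\mu(N)Z]\ge\mathbb E[g\mu(N)]\,\mathbb E[gZ].$$
Direct expansion and (9) give
$$\mathbb E[g]=t(2t+1),\qquad \mathbb E[gZ]=\kappa+2tV,\qquad \mathbb E[g\mu(N)]=w(t+1)(2t+1),$$
$$\mathbb E[g\mu(N)Z]=w\big(\kappa+2(t+1)V+(t+1)(2t+1)\big).$$
After division by $w(2t+1)$, the inequality reads
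$$t\kappa+2V^2+V(2t+1)\ge(t+1)\kappa+2V^2 .$$
This is the claim. ∎

### B.2 Proof of Lemma 4

It suffices to consider $w<\mu(\infty)$. We use induction on $n$. Put $s=s_n$ and $H(\xi)=\mu(n)+s(\xi-n)$. By concavity, $\mu(k)\le H(k)$ for all integers $k\ge0$. Taking expectations gives
$$w\le H(L(w)). \tag{10}$$
If $v_n=M_n$, then $p_n=1/s$ and (10) is exactly (6). This covers $n=1$. Assume from now on that $n\ge2$ and $v_n<M_n$.

**Step 1: Interpolation.** We join $v_{n-1}$ to $v_n$ by a smooth convex function $\bar v$ on $[n-1,n]$.

*Case 1:* $v_n=v_{n-1}+(n+1)/2$. Take $\bar v'(\xi)=(2\xi+3)/4$, whose integral over the interval is $(n+1)/2$.

*Case 2:* otherwise. With $\tau=\sqrt{v_{n-1}}\ge1$, we have $v_n-v_{n-1}=3\tau<(n+1)/2$. Take $\bar v$ linear. Since $v_{n-1}\ge n-1$, we get $6\tau<\tau^2+2$, so $\tau>4$. As $\sqrt{\bar v}\le\tau+3/2$, it follows that $\bar v'=3\tau\ge2\sqrt{\bar v}+1$.

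In both cases $\bar v'\ge1$, so $\bar v(\xi)\ge\xi\ge1$. Moreover, $s\bar v\le H$ at $n-1$ and $s\bar v<H$ at $n$. By convexity, $s\bar v<H$ on $(n-1,n]$.

Define
$$G(\xi,w)=L(w)-\xi+\Big(1-\frac{w}{H(\xi)}\Big)\bar v(\xi).$$
The induction hypothesis is $G(n-1,\cdot)\ge0$, and the claim is $G(n,\cdot)\ge0$. We show that $G\ge0$ everywhere.

**Step 2: A worst violation.** Suppose $G$ takes a negative value. If $w\ge H(\xi)$, then $s>0$, because otherwise $H\equiv\mu(\infty)$. In that case (10) and $s\bar v\le H$ give $G\ge0$. Negative values therefore require $w<H(\xi)$, and hence $L(w)<n$.

The set $\{w:L(w)\le n\}$ is compact, so $G$ attains a negative global minimum at some $(\xi,w)$. Here $\xi>n-1$ by induction, and $w>0$ because $G(\xi,0)=\bar v(\xi)-\xi\ge0$. Thus $\partial_wG=0$ and $\partial_\xi G\le0$ at this point.

Multiplying $\mu$ and $w$ by a common constant changes neither (1) nor $\bar v$. We may therefore assume $H(\xi)=1$. Write
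$$v=\bar v(\xi),\qquad v'=\bar v'(\xi),\qquad \epsilon=1-w\in(0,1),\qquad \theta=sv\in[0,1).$$
The conditions $\partial_wG=0$, $\partial_\xi G\le0$, and $G<0$ become
$$V=wv,\qquad \epsilon v'+w\theta\le1,\qquad \xi-L>\epsilon v. \tag{11}$$

**Step 3: Three moments.** Let $D=H(N)-\mu(N)\ge0$ and $r=\mathbb ED$. By (9) and (11),
$$r=\epsilon-s(\xi-L)\le\epsilon(1-\theta),\qquad \mathbb E[DZ]=sV-w=-w(1-\theta)<0 .$$
In particular, $r>0$. Put $d=w(1-\theta)/r$, so that $\mathbb E[D(Z+d)]=0$. The bound on $r$ and the inequality $Z\ge-L$ give
$$w/\epsilon\le d\le L. \tag{12}$$
Since $H(N)=w+r+sZ$, another use of (9) yields
$$\begin{aligned}0\le\mathbb E[D(Z+d)^2]&=(w+r)(V+d^2)+s(\kappa+2dV)-w\big(V+(d+1)^2\big)\\&=w(1-\theta)(V/d-d)+s\kappa-w .\end{aligned}$$
Let $\Gamma=\sqrt{1+4V}$. Lemma 3 gives $s\kappa\le w\theta\Gamma$, so
$$\theta(\Gamma-1)\ge(1-\theta)(1+d-V/d).$$
By (12), $1+d-V/d\ge1/\epsilon-\epsilon v$. With $y=1-\epsilon^2v$, we obtain
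$$\epsilon\theta(\Gamma-1)\ge(1-\theta)\,y. \tag{13}$$

**Step 4: Contradiction in Case 1.** By (11) and (12), $\epsilon\xi>w+\epsilon^2v=2-\epsilon-y$. Substituting this into $\epsilon(2\xi+3)/4+w\theta\le1$ gives
$$z:=y-\epsilon/2>2w\theta\ge0 .$$
Thus $y>0$, and (13) forces $\theta>0$. Using $1/\theta>2w/z$ in (13),
$$\Gamma>1+\frac y\epsilon\Big(\frac{2w}z-1\Big)=X+\frac wz,\qquad\text{where } X=\frac w\epsilon+\epsilon v .$$
Since $v\ge1$, we have $z<y\le1-\epsilon^2<2w$ and $X\ge w+\epsilon=1$. Also $X^2\ge4wv=4V$. Hence
$$\Gamma^2>(X+\tfrac12)^2>4V+1=\Gamma^2,$$
a contradiction.

**Step 5: Contradiction in Case 2.** From $v'\ge2\sqrt v+1$ and (11),
$$2\epsilon\sqrt v\le w(1-\theta)\le1-\theta .$$
Since $\Gamma-1\le2\sqrt V\le2\sqrt v$, inequality (13) gives $\theta\ge y$. But $y\ge1-(1-\theta)^2/4>\theta$, a contradiction. ∎

### B.3 Proof of Lemma 5

Assume $w<\mu(\infty)$, since otherwise there is nothing to prove. Lemma 4 at $n+1$ gives $wp_{n+1}\le L-(n+1)+v_{n+1}$. Also $v_{n+1}-v_n\le(n+2)/2$ for every $n\ge0$. Therefore
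$$n+2(wp_{n+1}-v_n)\le n+2L-2(n+1)+(n+2)=2L,$$
which is (7).

Inequality (8) holds for $w=0$ because $v_n\ge n$, and for $n=0$ by Lemma 4. Let $w>0$ and $n\ge1$. Write $\sigma=\sigma(w)$ and $u=1+1/(2\sigma)$. We first show that
$$uw<\mu(\infty)\qquad\text{and}\qquad L(uw)\le L(w)+\sigma. \tag{14}$$

Define $t=t(w)>0$ by $t(t+1)=V$, and let $q=t/(1+t)$, so that $V=q/(1-q)^2$. Lemma 3 and $wV'=\kappa$ give $wt'\le t(t+1)$, or equivalently $w(\log q)'\le1$. Hence $q(zw)\le zq(w)$ whenever $z\ge1$ and $zw<\mu(\infty)$.

Since $t<\sigma$, we have $(u-1)t<1/2$, and in particular $uq<1$. For $1\le z\le u$ with $zw<\mu(\infty)$,
$$L(zw)-L(w)=\int_1^z\frac{V(yw)}y\,dy\le\int_1^u\frac{q\,dy}{(1-yq)^2}=\frac{(u-1)V}{1-(u-1)t}\le\sigma,$$
where $q$, $t$, and $V$ without arguments are evaluated at $w$. Because $L$ diverges at $\mu(\infty)$, this proves (14).

Applying Lemma 4 at load $uw$ now gives, for every $m\ge1$,
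$$m-v_m+wp_m\le L(w)+\sigma-\frac{wp_m}{2\sigma}. \tag{15}$$
Let $\rho=w/\mu(n+1)$. If $\rho\le1$, then (2) gives
$$wp_{n+1}\le\rho v_n+3\rho\sqrt{v_n}\le wp_n+3\sqrt{wp_n}.$$
If $\rho>1$, then $v_{n+1}-v_n\le3\sqrt{v_n}\le3\sqrt{wp_{n+1}}$. In both cases the left side of (8) is at most $m-v_m+wp_m+3\sqrt{wp_m}$, with $m=n$ and $m=n+1$ respectively. By (15), this is at most
$$L+\sigma+\max_{y\ge0}\Big(3y-\frac{y^2}{2\sigma}\Big)=L+\frac{11}2\sigma .$$
This proves (8). ∎

## Appendix C. Network Guarantees

### C.1 Proof of Lemma 6

Let $\mathcal A$ denote the generator at the current arrival rates $\lambda$. A minimum is at most any weighted average, so for every $w\in\mathcal W(\lambda)$,
$$\begin{aligned}\mathcal A\Phi(N)&=\sum_f\lambda_f\min_{b\in\mathcal B(f)}p_b(N_b+1)-\sum_bv_b(N_b)\\&\le\sum_b\big(w_bp_b(N_b+1)-v_b(N_b)\big).\end{aligned}$$
Hence $|N|+C\mathcal A\Phi(N)\le\inf_{w\in\mathcal W(\lambda)}\sum_b\ell_b(w_b)$.

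By (2), $\Phi$ and $v_b$ have polynomial growth. On $[0,T]$, the population is bounded by the number of arrivals, which has moments of all orders. Dynkin's formula therefore gives
$$\mathbb E\int_0^T\mathcal A\Phi(N(t))\,dt=\mathbb E\Phi(N(T))\ge0 .$$
Integrating the preceding inequality proves the lemma. ∎

### C.2 Proof of Theorem 2

**(a)** Fix a backend and a load $0<w<\mu(\infty)$. Put $y=\mu^{-1}(w)$ and $a=\mu(y+1)-w$. By concavity, $a>0$ and $|\mu(z)-w|\ge a\min\{|z-y|,1\}$ for all $z\ge0$.

Let $N$ have distribution (1) for the scaled backend at load $cw$, and put $Y=N-cy$. The difference $c\mu(N/c)-cw$ has the sign of $Y$. Applying (9) with the test functions $Y$ and $Y|Y|$ gives
$$a\,\mathbb E\big[|Y|\min\{|Y|,c\}\big]\le cw,\qquad a\,\mathbb E\big[Y^2\min\{|Y|,c\}\big]\le cw\,(2\mathbb E|Y|+1).$$
Use the first bound on $\{|Y|\le c\}$ and the second on its complement. This yields
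$$\mathbb EY^2\le\frac wa\Big(c+1+2\sqrt{\mathbb EY^2}\Big),$$
so $\mathbb EY^2=O(c)$. The scaled backend thus has $L+6\sigma\le c\mu^{-1}(w)+C(\mu,w)\sqrt c$. The same bound is trivial for $w=0$.

By (4), every $w\in\mathcal W(\lambda)$ with all $w_b<\mu_b(\infty)$ gives
$$J(\mathrm{TMSR})\le c\sum_b\mu_b^{-1}(w_b)+\sqrt c\sum_bC(\mu_b,w_b).$$
Lemma 1 gives $J^*\ge c\,\mathsf{OPT}>0$, which proves the additive bound. For the limit, mix a nearly fluid-optimal vector with a small fraction of the vector in Assumption 2. The mixture is strictly within capacity. Its fluid cost can be made arbitrarily close to $\mathsf{OPT}$ because each $\mu_b^{-1}$ is convex.

For (b) and (c), replace each $\mu_b$ by its linear interpolation between integers. This changes neither the stochastic system nor TMSR, and Lemma 1 applies to the new functions.

**(b)** By Lemma 2(c), $p_{n+1}=1/s_{n+1}$ and $v_{n+1}-v_n\le1+2n/\alpha$. Concavity of the interpolation gives $n+1-v_{n+1}+wp_{n+1}\le\mu^{-1}(w)$. With $C=\alpha/(\alpha-2)$,
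$$n+C(wp_{n+1}-v_n)\le n+C\big(\mu^{-1}(w)-n+2n/\alpha\big)=C\mu^{-1}(w).$$
Apply Lemmas 6 and 1.

**(c)** Let $w>0$, and suppose $m=\mu^{-1}((1+\gamma)w)$ is finite. If $m\le1$, successive probabilities in (1) have ratio at most $w/\mu(1)=m/(1+\gamma)$. Then $L(w)\le m/(1+\gamma-m)\le m/\gamma$. If $m>1$, the ratios are at most $1/(1+\gamma)$ from state $\lceil m\rceil-1$ onward, so $L(w)\le m+1/\gamma$.

In both cases $L(w)\le(1+1/\gamma)m$. Hence $\mathsf{STAT}(\lambda)\le(1+1/\gamma)\,\mathsf{OPT}((1+\gamma)\lambda)$. Apply (3) and Lemma 1. ∎

## Appendix D. Lower Bounds

All backends in this appendix are unit-rate single servers. Fix a local rule with finite cost, since otherwise there is nothing to prove. The empty state is reachable from every state. Finite cost then implies that the chain is positive recurrent on the states it can reach, and $J$ equals the stationary mean of $|N|$. All expectations below are stationary. Transition rates are bounded, so $\mathbb E[\mathcal Ah(N)]=0$ for every Lipschitz function $h$.

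### D.1 Proof of Theorem 3

**The instance.** Fix $K\ge2$, $0<\epsilon\le1/(2K)$, and an integer $R\ge1/\epsilon$. There are pools $B_1,\dots,B_K$ of $R$ backends each.

- Each $b\in B_1$ has a private frontend of rate $1-\epsilon$.
- For $k\ge2$, $b\in B_k$, and $a\in B_1\cup\dots\cup B_{k-1}$, there is a frontend connected to $\{a,b\}$ with rate $(1-k\epsilon)/((k-1)R)$.

Call $b$ the *home* of these jobs. Sending every job home gives
$$\frac{\epsilon\,\mathsf{STAT}}R\le\sum_{k=1}^K\frac1k\le\ln K+1. \tag{16}$$

Let $u_b$ be the arrival rate into $b$, and let $o_b$ be the rate at which jobs with home $b$ are sent elsewhere. Both are functions of the state. Put $e_k=k(k+1)/2$. Flow balance gives $\mathbb Eu_b=\mathbb P(N_b>0)\le1$. The first $k-1$ pools must serve all jobs whose homes they contain, which leaves them spare capacity $R\epsilon e_{k-1}$. Therefore
$$\sum_{b\in B_k}\mathbb Eo_b\le R\epsilon e_{k-1},\qquad \sum_b\mathbb P(N_b=0)=R\epsilon e_K. \tag{17}$$
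For $n\ge1$, let $\nu_k(n)$ be the random fraction of backends in $B_k$ with workload $n$.

**Step 1: Different pools occupy different levels.** Let $q(m,n)$ be the probability that a frontend seeing workloads $(m,n)$ chooses the first backend. By symmetry, $q(m,n)+q(n,m)=1$. For $j\ne k$, put
$$\omega_{jk}=\sum_{n\ge1}\min\{\nu_j(n),\nu_k(n)\}.$$
For $j<k$, bounding both $\nu_j$ and $\nu_k$ below by their minimum gives
$$\sum_{b\in B_k}o_b\ge\frac{(1-k\epsilon)R}{k-1}\sum_{m,n\ge1}\nu_j(m)\nu_k(n)q(m,n)\ge\frac R{4K}\,\omega_{jk}^2 .$$
By (17), $\mathbb E\omega_{jk}^2\le4Ke_K\epsilon$.

At each level $n$, keep one largest value among $\nu_1(n),\dots,\nu_K(n)$ and set the others to zero. Call the result $\tilde\nu_k(n)$. Pool $k$ loses mass at most $\sum_{j\ne k}\omega_{jk}$. With the second part of (17), this gives
$$\mathbb E\sum_{n\ge1}\tilde\nu_k(n)\ge1-C_K\sqrt\epsilon, \tag{18}$$
where $C_K$ depends only on $K$.

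**Step 2: Each pool occupies many levels.** Let $g_b=u_b-\mathbf 1\{N_b>0\}$, which has mean zero. For $b\in B_k$, we have $u_b\ge1-k\epsilon-o_b$. Hence
$$\mathbb E|g_b|=2\,\mathbb E\max\{-g_b,0\}\le2(k\epsilon+\mathbb Eo_b),$$
and (17) gives $\sum_{b\in B_k}\mathbb E|g_b|\le2R\epsilon e_k$.

For distinct $a,b\in B_k$, consider the drift of $|N_a-N_b|$. It equals $\pm(g_a-g_b)$ when $N_a\ne N_b$. It equals $g_a+g_b+4\cdot\mathbf 1\{N_a>0\}$ when $N_a=N_b$. Its mean is zero, so
$$4\,\mathbb P(N_a=N_b>0)\le\mathbb E|g_a|+\mathbb E|g_b| .$$
Sum over ordered pairs, add the diagonal terms, and divide by $4R^2$:
$$\mathbb E\sum_{n\ge1}\nu_k(n)^2\le\epsilon e_k+\frac1R\le\epsilon(e_k+1). \tag{19}$$

**Step 3: The cost of packing the pools.** For $y>0$ and $z\ge0$, minimizing a quadratic in $z$ gives
$$yz+\frac{4z^2}{k^3}-\frac{6z}k\ge-h(y),\qquad h(y)=\max_{1\le j\le K}\frac{j\,(6-jy)_+^2}{16}. \tag{20}$$
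The function $h$ is nonincreasing and vanishes for $y\ge6$. Since $t(6-t)_+^2\le32$ for $t\ge0$, we have $h(y)\le\min\{9K/4,\,2/y\}$. Consequently,
$$\epsilon\sum_{n\ge1}h(\epsilon n)\le\int_0^6h(y)\,dy\le\frac94+2\ln(6K).$$

At each level $n$, at most one $\tilde\nu_k(n)$ is nonzero. Apply (20) to it with $y=\epsilon n$ and $z=\tilde\nu_k(n)/\epsilon$. Multiplying by $\epsilon$ and summing over $n$ gives
$$\sum_k\sum_{n\ge1}\Big(\epsilon n\,\tilde\nu_k(n)+\frac{4\tilde\nu_k(n)^2}{k^3\epsilon}-\frac{6\tilde\nu_k(n)}k\Big)\ge-\frac94-2\ln(6K).$$
Take expectations and use (18), (19), and $\tilde\nu\le\nu$:
$$\frac{\epsilon J}R\ge(1-C_K\sqrt\epsilon)\sum_{k=1}^K\frac6k-\sum_{k=1}^K\frac{4(e_k+1)}{k^3}-\frac94-2\ln(6K).$$
Choose $\epsilon$ small enough in terms of $K$. The right side is then at least $(6-2-2)\ln K-O(1)$, with an absolute implied constant. None of these choices depends on the rule. Comparing with (16) and taking $K$ large proves the theorem. ∎

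### D.2 Proof of Theorem 4

**The instance.** Fix $K$, and let $\rho=1-1/(2K)$. For an integer $d$ chosen below, take $K$ pools of $R=K^2d^2$ backends, each divided into groups of size $d$. Each group in pool $k$ has a frontend of rate $\rho d$. It is connected to that group and to every backend in pools $1,\dots,k-1$.

**A centralized policy.** Keep each job in its own group and use JSQ there. We use the following known fact. Under JSQ with $d$ unit-rate exponential servers and Poisson arrivals of rate $\rho d$, with $\rho<1$ fixed, the stationary fraction of servers holding at least two jobs tends to zero in probability as $d\to\infty$ (Mukherjee et al. 2018, Theorem 2.1 and Proposition 2.2).

Within a group, symmetry and level crossing give
$$\mathbb P(N_1\ge n+1)=\rho\,\mathbb P\big(\min_bN_b\ge n\big)\le\rho\,\mathbb P(N_1\ge n).$$
Hence $\mathbb EN_1\le1+\mathbb P(N_1\ge2)/(1-\rho)\le2$ for large $d$. Fix such a $d$. Then $J^*\le2KR$.

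**A local rule.** For $n\ge0$, let $R\phi_k(n)$ be the state-dependent rate at which the frontends of pool $k$ send jobs to backends in their own groups that hold $n$ jobs. Let $O_k$ be the rate at which these frontends send jobs to lower pools. The spare capacity of the lower pools gives $\mathbb EO_k\le R(k-1)/(2K)$. Thus
$$0\le\phi_k(n)\le1,\qquad \mathbb E\sum_n\phi_k(n)\ge1-\frac k{2K}\ge\frac12 .$$

Fix $j<k$. A backend receives rate at most $d$ from its own frontend, so pool $j$ has at least $R\phi_j(n)/d$ backends with workload $n$. By symmetry, a frontend sends equal rates to all connected backends with the same workload. Its own group has only $d$ members. Each backend of pool $j$ with workload $n$ therefore receives rate at least $R\phi_k(n)/d$ from the frontends of pool $k$. It follows that
$$O_k\ge\Big(\frac Rd\Big)^2\sum_n\phi_j(n)\phi_k(n),\qquad\text{so}\qquad\mathbb E[\phi_j(n)\phi_k(n)]\le\frac{d^2}R=\frac1{K^2}.$$

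Put $\bar\phi(n)=\sum_k\mathbb E\phi_k(n)$. Then
$$\bar\phi(n)^2\le\mathbb E\Big(\sum_k\phi_k(n)\Big)^2\le\bar\phi(n)+1,$$
so $\bar\phi(n)\le2$. Also $\sum_n\bar\phi(n)\ge K/2$. Level crossing gives $\sum_b\mathbb P(N_b=n+1)\ge R\bar\phi(n)$.

A nonnegative sequence $(a_n)_{n\ge0}$ bounded by two, with sum $m$, satisfies $\sum_n(n+1)a_n\ge m^2/4$. Therefore
$$J\ge R\sum_n(n+1)\bar\phi(n)\ge\frac{RK^2}{16}\ge\frac K{32}\,J^* .$$
Taking $K\ge32C$ completes the proof. ∎
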